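# Fisher-consistency of robust scatter matrices in partially linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal regression is often made robust by taking the last eigenvector of a robust scatter matrix. The usual justification requires elliptical observations, whereas an errors-in-variables model only makes the errors spherical. We study this method without moment conditions, for arbitrary nondegenerate latent covariates and nonzero errors that are spherical given the covariates. With $p\ge2$ covariates, we construct an $S$-functional of scatter with breakdown point $1/2$ that is Fisher-consistent for all such laws. With $p=1$, no $S$-functional with a smooth loss is Fisher-consistent for all of them. We also determine, up to the strictness of a convexity condition, which bounded influence functions with positive weight are compatible with Fisher-consistency. The minimum covariance determinant, the biweight $S$-functional and their hard-rejection reweightings fail for some unimodal errors independent of the covariates, while Student $M$-functionals never fail. In the partially linear model, under a variation condition on the nonparametric component and with unimodal errors if $p=1$, we obtain a root-$n$ consistent slope estimator whose error grows at most linearly with a small fraction of outliers.

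*Keywords:* Breakdown point; Fisher-consistency; Influence function; Orthogonal regression; $S$-estimators

## 1. Introduction

Partially linear models keep an interpretable slope for the covariates of interest and leave the effect of a further variable unspecified. When the former are recorded with error, one obtains the partially linear errors-in-variables model

$$
y=\boldsymbol\beta^{\mathrm T}\mathbf x+g(t)+e,\qquad \mathbf v=\mathbf x+\mathbf e_x, \tag{1}
$$

where $\mathbf x\in\mathbb R^p$ is latent, $t\in\mathbb R$, and $(y,\mathbf v,t)$ is observed. Some restriction is needed to identify $\boldsymbol\beta$. One may rely on non-normality or asymmetry of $\mathbf x$ (Ben-Moshe, 2021; Nghiem et al., 2020). The robust literature assumes instead that $\boldsymbol\epsilon=(e,\mathbf e_x^{\mathrm T})^{\mathrm T}$ is spherically symmetric (Zamar, 1989; He and Liang, 2000).

Once the effect of $t$ is removed, the data are a signal on a hyperplane plus spherical noise. Total least squares recovers the hyperplane from the covariance matrix, whatever the law of the signal, provided that second moments exist. Fekri and Ruiz-Gazen (2004) use a reweighted $M$-, $S$- or minimum covariance determinant (MCD) scatter in its place. Bianco and Spano (2017) bring these methods to model (1). They prove consistency under conditional symmetry assumptions, taking the continuity and Fisher-consistency of the regression functional as hypotheses.

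Fisher-consistency is the delicate hypothesis. At an elliptical law, all affine equivariant scatter functionals are proportional, which is the usual basis for robust orthogonal regression and principal components (Croux and Haesbroeck, 2000). A signal plus spherical noise is rarely elliptical. Symmetry makes the normal to the hyperplane an eigenvector of a uniquely defined scatter functional, but it does not make its eigenvalue the smallest. For the covariance matrix this follows from additivity, which robust scatter matrices generally lack (Nordhausen and Tyler, 2015).

Two earlier contributions are closest to ours. Visuri et al. (2001) recover the noise subspace of a complex array model with spherical noise from spatial sign covariance matrices, which are not affine equivariant. Tatsuoka and Tyler (2000) use majorization to identify $S$-functionals at certain non-elliptical laws that are symmetric under permutations and sign changes. To our knowledge, it has not been established whether a high-breakdown, affine equivariant scatter can recover the hyperplane for every signal and every spherical error law.

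We show that one can when $p\ge2$. It is the $S$-functional with loss $1-(1+q)^{-(p-1)/2}$, where $q$ is the squared Mahalanobis distance. The exponent cannot be increased, and for $p=1$ no smooth bounded loss works. We also obtain a necessary condition that applies to every scatter functional with an influence expansion. It shows that complete rejection of distant points is incompatible with Fisher-consistency for all unimodal errors. These results hold for signal subspaces of any dimension, so they also cover principal components and factor models with spherical noise.

Section 2 introduces the functionals and a three-step estimator for (1). Section 3 establishes Fisher-consistency and the rate of convergence. Section 4 gives the converse results. All proofs are in Appendix A.

## 2. Estimators

### 2.1. Classical approach

Fix a subspace $\mathcal H\subset\mathbb R^d$ of dimension $k$, with $1\le k<d$. Let $\mathcal M_0$ be the set of laws of

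$$
\mathbf z=\mathbf s+\boldsymbol\epsilon, \tag{2}
$$

where $\mathbf s\in\mathcal H$ is not concentrated on a proper subspace of $\mathcal H$, the law of $\boldsymbol\epsilon$ given $\mathbf s$ is spherical, and $\Pr(\boldsymbol\epsilon=\mathbf 0)=0$. This includes independent errors and jointly elliptical models. Every law in $\mathcal M_0$ gives probability zero to each hyperplane.

Suppose that $\boldsymbol\epsilon$ has a conditional density $\phi_{\mathbf s}(\|\cdot\|^2)$, and call $\phi_{\mathbf s}$ its generator. Let $\mathcal M_1$ be the subclass with nonincreasing generators, that is, unimodal errors. Let $\mathcal M_2\subset\mathcal M_1$ be the subclass with generators strictly convex on $(0,\infty)$. It contains all normal scale mixtures.

A positive definite matrix $\mathbf V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, *separates* $\mathcal H$ if $\lambda_k>\lambda_{k+1}$ and its first $k$ eigenvectors span $\mathcal H$. A scatter functional, possibly multivalued, is *Fisher-consistent* on a class if all its values there separate $\mathcal H$. In regression, $d=p+1$ and $\mathcal H=(1,-\boldsymbol\beta^{\mathrm T})^\perp$, so the last eigenvector gives $\boldsymbol\beta$.

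All functionals are centred at the origin. A *loss* is a nonconstant function $\rho$ on $(0,\infty)$ with continuous derivative $u\ge0$ such that $qu(q)$ is bounded. We call $\mathbf V$ *$\rho$-optimal* if

$$
E\{\rho(\mathbf z^{\mathrm T}\mathbf W^{-1}\mathbf z)-\rho(\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)\}\ge0
$$

for every positive definite $\mathbf W$ with $\det\mathbf W=\det\mathbf V$. The integrand is bounded. Differentiation gives

$$
E\{u(\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)\,\mathbf z\mathbf z^{\mathrm T}\}\propto\mathbf V. \tag{3}
$$

The monotone $M$-functionals of Maronna (1976) are $\rho$-optimal. Examples are the Student functionals, with $u(q)\propto1/(c+q)$, and Huber's, with $u(q)\propto\min(1,c/q)$. So is the functional of Tyler (1987), with $u(q)\propto1/q$.

An *$S$-functional* (Davies, 1987) minimizes $\det\mathbf V$ subject to

$$
E\rho(\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)\le b,\qquad 0<b<1.
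$$

Here the loss has $\rho(0+)=0$ and $\sup\rho=1$, and is strictly increasing where $\rho<1$. Its values are $\rho$-optimal, since a better matrix with the same determinant could be shrunk.

The MCD replaces $E\rho$ by an upper-trimmed mean of $\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z$. Suitably scaled, it satisfies (3) with $u=I_{[0,1]}$ (Maronna et al., 2006). The *hard-rejection reweighting* of $\mathbf V$ is $E\{I_{[0,c]}(\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)\mathbf z\mathbf z^{\mathrm T}\}$.

### 2.2. Proposal

Consider the losses

$$
\rho_\gamma(q)=1-(1+q)^{-\gamma},\qquad\gamma>0.
$$

For $\gamma=d/2-1$, the function $1-\rho_\gamma(\|\mathbf z\|^2)$ is a smoothed Newtonian kernel. Given a random sample of size $n$ from (1), we proceed as follows.

- **Step 1**: Order the sample by $t$, breaking ties at random. Form the $n-1$ consecutive differences $\mathbf d_i$ of the vectors $(y,\mathbf v^{\mathrm T})^{\mathrm T}$.
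- **Step 2**: Let $\widehat{\mathbf V}$ be any value of the $S$-functional with loss $\rho_\gamma$ and $b=1/2$ at the empirical law of the $\mathbf d_i$. If $(\widehat a_0,\dots,\widehat a_p)^{\mathrm T}$ is its last eigenvector, put $\widehat\beta_l=-\widehat a_l/\widehat a_0$.
- **Step 3**: Let $\widehat g(\tau)$ be the root in $c$ of $\sum_{|t_i-\tau|\le h_n}\arctan(y_i-\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf v_i-c)=0$.

Differencing is familiar in partially linear models (Yatchew, 1997) and in scatter estimation (Dümbgen, 1998). The new ingredient is the loss in Step 2.

## 3. Consistency

Let $j\in\{0,1\}$ and $m=d/2+j$. Let $\boldsymbol\theta$ be uniform on the unit sphere if $j=0$, and on the unit ball if $j=1$. Under a law $P\in\mathcal M_j$ we may write $\boldsymbol\epsilon=R\boldsymbol\theta$, with $R>0$ and $\boldsymbol\theta$ independent of $(\mathbf s,R)$. Put

$$
L_P(\mathbf V)=E(1+\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)^{-\gamma}.
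$$

The first lemma is a variant of the classical formula for the potential of an ellipsoid (see Chandrasekhar, 1969). We read $r_+^0$ as the indicator of $r>0$.

**Lemma 3.1.** *Let $0<\gamma\le m-1$. For fixed $\mathbf s\in\mathbb R^d$ and $R>0$,*

$$
\begin{aligned}
&E\{1+(\mathbf s+R\boldsymbol\theta)^{\mathrm T}\mathbf V^{-1}(\mathbf s+R\boldsymbol\theta)\}^{-\gamma}\\
&\qquad=\frac{R^{2-2m}}{B(\gamma,m-\gamma)}\int_0^\infty\omega^{\gamma-1}D_{\mathbf V}(\omega)\{R^2-T_{\mathbf V}(\omega)\}_+^{m-1-\gamma}\,d\omega,
\end{aligned}\tag{4}
$$

*where $B$ is the beta function,*

$$
D_{\mathbf V}(\omega)=\det(\mathbf I+\omega\mathbf V^{-1})^{-1/2},\qquad T_{\mathbf V}(\omega)=\omega+\omega\,\mathbf s^{\mathrm T}(\mathbf V+\omega\mathbf I)^{-1}\mathbf s .
$$

The orientation of $\mathbf V$ enters (4) only through $T_{\mathbf V}$, and it does so monotonically. One rotation of $\mathbf V$ therefore improves the criterion for all signals and error radii at once.

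Let $\alpha_1\ge\dots\ge\alpha_k$ be the eigenvalues of the compression of $\mathbf V$ to $\mathcal H$, with orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_k$. Complete these to an orthonormal basis, and define

$$
\mathbf V^*=\sum_{l=1}^d\lambda_l\mathbf e_l\mathbf e_l^{\mathrm T},\qquad\Delta(\mathbf V)=\sum_{l=1}^k(\lambda_l-\alpha_l).
$$

By interlacing, $\lambda_l\ge\alpha_l$.

**Lemma 3.2.** *Let $0<\gamma\le m-1$ and $C>1$, and let $\mathcal V$ be a compact set of positive definite matrices. There is $c>0$ such that, for all $P\in\mathcal M_j$ and $\mathbf V\in\mathcal V$,*

$$
L_P(\mathbf V^*)-L_P(\mathbf V)\ge c\,\kappa_C\,\Delta(\mathbf V),
$$

*where*

$$
\kappa_C=\min_{\mathbf e\in\mathcal H,\ \|\mathbf e\|=1}E\big[(\mathbf e^{\mathrm T}\mathbf s)^2\,I\{\|\mathbf s\|<C,\ 1/C<R<C\}\big].
$$

This leads to our main result.

**Theorem 3.1.** *Assume that $P\in\mathcal M_0$ and $0<\gamma\le d/2-1$, or that $P\in\mathcal M_1$ and $0<\gamma\le d/2$. Then every $\rho_\gamma$-optimal matrix separates $\mathcal H$.*

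*In particular, the $S$-functional with loss $\rho_\gamma$ and $b=1/2$ exists at $P$ and is Fisher-consistent. It has breakdown point $1/2$: for each $\eta<1/2$, its values at all laws $(1-\eta)P+\eta P'$ lie in one compact set of positive definite matrices.*

No uniqueness of the minimizer is needed, and the signal may be arbitrarily weak. The next theorem treats general losses. Each further shape restriction on the errors removes one restriction on the weight.

**Theorem 3.2.** *Let $\rho$ be a loss and $f(q)=q^2u(q)$. Every $\rho$-optimal matrix separates $\mathcal H$ in each of the following cases:*

(a) *$P\in\mathcal M_0$, $u>0$, and $f$ is convex, strictly so if $d=2$;*

(b) *$P\in\mathcal M_1$, $u>0$, and $f$ is nondecreasing, strictly so if $d=2$;*

(c) *$P\in\mathcal M_2$.*

*The MCD is also Fisher-consistent on $\mathcal M_2$.*

We now return to model (1), under the following assumptions.

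**H1.** Given $(\mathbf x,t)$, the error $\boldsymbol\epsilon$ is spherical, and $\Pr(\boldsymbol\epsilon=\mathbf 0)=0$.

**H2.** Either $0<\gamma\le(p-1)/2$, or the conditional error laws have unimodal densities and $0<\gamma\le(p+1)/2$.

**H3.** There is no $\boldsymbol\delta\ne\mathbf 0$ for which $\boldsymbol\delta^{\mathrm T}\mathbf x$ is almost surely a function of $t$.

**H4.** The ordered values of $t$ satisfy $\sum_{i<n}\min\{1,|g(t_{(i+1)})-g(t_{(i)})|\}=O_P(\sqrt n)$.

Assumption **H3** is necessary for identification. Assumption **H4** holds if $g$ has bounded variation, or if $t$ is bounded and $g$ is Hölder of order $1/2$. We require no moments, no density for $t$, and neither symmetry nor smoothness in $t$ of the law of $\mathbf x$ given $t$.

**Theorem 3.3.** *Under **H1**–**H4**, there are constants $\eta_0,C>0$, depending on the underlying law, and random variables $\xi_n=O_P(n^{-1/2})$ with the following property. With probability tending to one, simultaneously for all $0\le\eta\le\eta_0$ and all ways of replacing at most $\eta n$ observations by arbitrary values,*

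$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\xi_n+C\eta .
$$

The value $1/2$ in Theorem 3.1 concerns the scatter functional. The fraction $\eta_0$ concerns the slope and depends on the strength of the signal.

**Corollary 3.1.** *Assume **H1**–**H4**, $h_n\to0$ and $nh_n\to\infty$. For uncontaminated samples, $\widehat g(\tau)\to g(\tau)$ in probability for almost every $\tau$ with respect to the law of $t$.*

## 4. Influence function

Let $\nu$ be a spherical law with a unimodal density. At such a law, the influence function of an equivariant scatter has the form $w(\|\mathbf z\|^2)\mathbf z\mathbf z^{\mathrm T}$ plus a multiple of $\mathbf I$ (Croux and Haesbroeck, 2000).

We say that $\mathbf V$ has *influence weight* $w$ at $\nu$ if $w$ is measurable, $qw(q)$ is bounded on bounded sets, and the following holds. For every compactly supported $P'$ that gives no mass to the origin or to any sphere centred there, the laws $P_\eta=(1-\eta)\nu+\eta P'$ satisfy

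$$
\mathbf V(P_\eta)=c_\eta\big[\mathbf I+\eta E_{P'}\{w(\|\mathbf z\|^2)\mathbf z\mathbf z^{\mathrm T}\}+o(\eta)\big]\qquad(\eta\downarrow0) \tag{5}
$$

for some scalars $c_\eta>0$. The next lemma records the standard computation of $w$.

**Lemma 4.1.** *Let $\nu$ be normal, or have a compactly supported, Lipschitz, piecewise $C^1$ generator $\phi$. Let $u\ge0$ have finitely many discontinuities, with $qu(q)$ bounded. Suppose that, for each $P'$ as above, $\mathbf V(P_\eta)$ satisfies (3) and tends to $\sigma^2\mathbf I$. Suppose also that $u(q/\sigma^2)\phi'(q)$ is not almost everywhere zero.*

*Then $\mathbf V$ has influence weight $c_1u(q/\sigma^2)$, with $c_1>0$. Its hard-rejection reweighting has influence weight $c_2I_{[0,c]}(q/\sigma^2)+c_3u(q/\sigma^2)$, with $c_2>0$ and $c_3\ge0$.*

The following theorem makes no assumption about how the functional is constructed.

**Theorem 4.1.** *Write $F(q)=q^{d/2+1}w(q)$.*

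(a) *Let $\mathbf V$ have influence weight $w$ at $\nu$. If $\mathbf V$ is Fisher-consistent on $\mathcal M_0$, then $F$ agrees almost everywhere with a convex function. If it is Fisher-consistent on $\mathcal M_1$, then $F$ agrees almost everywhere with a nondecreasing function.*

(b) *Conversely, let $w>0$, with $qw(q)$ bounded. The functional $E\{w(\|\mathbf z\|^2)\mathbf z\mathbf z^{\mathrm T}\}$ has influence weight proportional to $w$. It is Fisher-consistent on $\mathcal M_0$ if $F$ is strictly convex, and on $\mathcal M_1$ if $F$ is strictly increasing.*

(c) *Let $\mathbf V$ have influence weight $w\ge0$ at a compactly supported $\nu$. Suppose that $w$ vanishes beyond $r^2$ but not almost everywhere. If the generator of $\nu$ is strictly concave on $[(\mu-r)^2,(\mu+r)^2]$ for some $\mu>r$, then Fisher-consistency fails at a law (2) with $\boldsymbol\epsilon\sim\nu$ independent of $\mathbf s$.*

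The functionals in (b) are the generalized spatial sign covariance matrices of Raymaekers and Rousseeuw (2019).

Part (a) limits how fast influence can redescend. Suppose that $w\ge0$ is not almost everywhere zero. Since $F(0+)=0$, Fisher-consistency on $\mathcal M_0$ forces $\|\mathbf z\|^2w(\|\mathbf z\|^2)\ge c\|\mathbf z\|^{2-d}$ for almost all large $\mathbf z$. On $\mathcal M_1$ the lower bound is $c\|\mathbf z\|^{-d}$. The two extreme losses in Theorem 3.1 attain these orders.

**Corollary 4.1.**

(a) *The $S$-functional with loss $\rho_\gamma$ is Fisher-consistent on $\mathcal M_0$ if and only if $\gamma\le d/2-1$, and on $\mathcal M_1$ if and only if $\gamma\le d/2$.*

(b) *Among the $S$-functionals of Section 2.1, one that is Fisher-consistent on $\mathcal M_0$ exists if and only if $d\ge3$.*

(c) *The Student functionals are Fisher-consistent on $\mathcal M_0$, and so is Tyler's if $d\ge3$. Huber's is Fisher-consistent on $\mathcal M_1$ but not on $\mathcal M_0$.*

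(d) *In every dimension, the biweight $S$-functional, the MCD and their hard-rejection reweightings each fail at some law with a symmetric signal and independent unimodal errors.*

Part (d) covers two of the weighted orthogonal regression functionals used by Bianco and Spano (2017). Their Fisher-consistency hypothesis is therefore a real restriction, even in their model. The counterexamples have weak signals, and we do not claim that failure is typical.

For $M$- and $S$-functionals with $u>0$ in the plane, the conditions of Theorem 3.2(a, b) and Theorem 4.1(a) coincide up to strictness. For $d\ge3$, we leave open whether the conditions of Theorem 4.1(b) suffice for $\rho$-optimal matrices with a general loss.

## Appendix A

The letters $c$ and $C$ also denote positive constants that may change between occurrences.

**Lemma A.1.** *Let $P$ give no mass to hyperplanes, and consider an $S$-functional.*

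(a) *For $\eta<\min(b,1-b)$, its values at the laws $(1-\eta)P+\eta P'$ exist and lie in one compact set of positive definite matrices.*

(b) *If $P_n\to P$ weakly, its values at $P_n$ eventually exist and lie in such a set. Their limit points are values at $P$.*

*The same holds for the MCD with trimming proportion $b$.*

**Proof.** In both situations $C\mathbf I$ is feasible for a large fixed $C$, which bounds the determinant. If $\mathbf a$ is a last unit eigenvector of $\mathbf V$, then $\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z\ge(\mathbf a^{\mathrm T}\mathbf z)^2/\lambda_d$. Along a sequence with $\lambda_d\to0$ and $\mathbf a$ convergent, the constraint functional therefore has lower limit at least $1-\eta>b$ in (a), and $1$ in (b). So $\lambda_d$ is bounded below on feasible matrices, which gives compactness and existence.

In (b), limit points are feasible for $P$. If $\mathbf V_0$ is a value at $P$ and $\delta>0$, then $(1+\delta)\mathbf V_0$ is strictly feasible for $P$, and hence eventually feasible for $P_n$. Limit points thus have minimal determinant.

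The argument applies to the trimmed mean, which is homogeneous and weakly continuous. In (a), the trimmed mean of $\|\mathbf z\|^2$ stays bounded because $\eta<b$. That of $(\mathbf a^{\mathrm T}\mathbf z)^2$ stays away from zero because $\eta<1-b$. ∎

**Proof of Lemma 3.1.** Average both sides of (4) over $R^2$ having the gamma law with shape $m$ and rate $\zeta$. Then $R\boldsymbol\theta\sim N(\mathbf 0,\mathbf I/(2\zeta))$. For $j=1$ this holds because the uniform law on the ball is a projection of the uniform law on the sphere in $\mathbb R^{d+2}$.

Write $Q$ for the quadratic form on the left of (4). We have

$$
(1+Q)^{-\gamma}=\frac{\zeta^\gamma}{\Gamma(\gamma)}\int_0^\infty\omega^{\gamma-1}e^{-\zeta\omega(1+Q)}d\omega,
\qquad Ee^{-\zeta\omega(1+Q)}=D_{\mathbf V}(\omega)e^{-\zeta T_{\mathbf V}(\omega)},
$$

the second identity being a Gaussian integral. The left side of (4) therefore averages to

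$$
\frac{\zeta^\gamma}{\Gamma(\gamma)}\int_0^\infty\omega^{\gamma-1}D_{\mathbf V}(\omega)e^{-\zeta T_{\mathbf V}(\omega)}d\omega .
$$

So does the right side, since

$$
\int_0^\infty(r-T)_+^{m-1-\gamma}e^{-\zeta r}dr=\Gamma(m-\gamma)\zeta^{\gamma-m}e^{-\zeta T}.
$$

Both sides of (4) are continuous in $R$, so uniqueness of Laplace transforms completes the proof. ∎

**Proof of Lemma 3.2.** We have $D_{\mathbf V^*}=D_{\mathbf V}$. Let $\mathbf s\in\mathcal H$ and $s_l=\mathbf e_l^{\mathrm T}\mathbf s$. In the formula $\mathbf s^{\mathrm T}\mathbf M^{-1}\mathbf s=\sup_{\mathbf y}(2\mathbf y^{\mathrm T}\mathbf s-\mathbf y^{\mathrm T}\mathbf M\mathbf y)$, restrict $\mathbf y$ to $\mathcal H$. This gives $\mathbf s^{\mathrm T}(\mathbf V+\omega\mathbf I)^{-1}\mathbf s\ge\sum_{l\le k}s_l^2/(\alpha_l+\omega)$, and hence

$$
T_{\mathbf V}(\omega)-T_{\mathbf V^*}(\omega)\ge\omega\sum_{l\le k}\frac{(\lambda_l-\alpha_l)s_l^2}{(\alpha_l+\omega)(\lambda_l+\omega)}\ge0. \tag{6}
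$$

Thus replacing $\mathbf V$ by $\mathbf V^*$ never decreases (4).

To quantify the gain, let $\|\mathbf s\|<C$, $1/C<R<C$ and $r\in[R^2/2,R^2]$. Both functions in (6) vanish at zero, and their derivatives lie between $1$ and a fixed constant. The points where they equal $r$ therefore lie in a fixed compact subset of $(0,\infty)$. By (6), these points differ by at least $c\sum_l(\lambda_l-\alpha_l)s_l^2$. Consequently,

$$
\int_0^\infty\omega^{\gamma-1}D_{\mathbf V}(\omega)\big[I\{T_{\mathbf V^*}<r\}-I\{T_{\mathbf V}<r\}\big]d\omega\ge c\sum_{l\le k}(\lambda_l-\alpha_l)s_l^2. \tag{7}
$$

Put $a=m-1-\gamma$. If $a=0$, take $r=R^2$. If $a>0$, use

$$
(R^2-T)_+^a=\int_0^{R^2}a(R^2-r)^{a-1}I\{T<r\}\,dr
$$

and apply (7) on the upper half of the range. In either case the gain in (4) is at least $c\sum_l(\lambda_l-\alpha_l)s_l^2$. Taking expectations over $(\mathbf s,R)$ proves the lemma. ∎

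**Proof of Theorem 3.1.** Since $\mathbf s$ is not concentrated on a proper subspace of $\mathcal H$, we have $\kappa_C>0$ for large $C$. A $\rho_\gamma$-optimal $\mathbf V$ maximizes $L_P$ at fixed determinant, so Lemma 3.2 gives $\Delta(\mathbf V)=0$. By the equality case of Ky Fan's maximum principle, $\mathcal H$ is spanned by eigenvectors belonging to $\lambda_1,\dots,\lambda_k$.

Suppose that $\lambda_k=\lambda_{k+1}=\lambda$, with eigenvectors $\mathbf e\in\mathcal H$ and $\mathbf a\perp\mathcal H$. For $h>0$, obtain $\mathbf V_h$ by changing these two eigenvalues to $\lambda e^h$ and $\lambda e^{-h}$, respectively. The determinant is unchanged. Since

$$
(1+e^{-h}\omega/\lambda)(1+e^{h}\omega/\lambda)\le(1+\omega/\lambda)^2\cosh h,
$$

we have $D_{\mathbf V_h}\ge(\cosh h)^{-1/2}D_{\mathbf V}$.

For $\mathbf s\in\mathcal H$, the difference $T_{\mathbf V}-T_{\mathbf V_h}$ is nonnegative. It is at least $ch\omega(\mathbf e^{\mathrm T}\mathbf s)^2$ for bounded $\omega$ and $h\le1$. The argument for (7) now gives

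$$
L_P(\mathbf V_h)\ge(\cosh h)^{-1/2}\{L_P(\mathbf V)+ch\}>L_P(\mathbf V)
$$

for small $h$, a contradiction. Hence $\mathbf V$ separates $\mathcal H$. The remaining assertions follow from Lemma A.1. ∎

Theorems 3.2 and 4.1 rest on the next lemma. Call a bounded function $A$ on $\mathbb R^d$ *alternating* if $A(-\mathbf z)=A(\mathbf z)$ and $A$ changes sign when $z_1$ and $z_2$ are interchanged.

**Lemma A.2.** *Let $d\ge2$ and $\mathbf z=\mu\mathbf e_1+\boldsymbol\epsilon$, with $\mu\ne0$. Let $A$ be alternating. Then $EA(\mathbf z)>0$ in each of the following cases:*

(a) *$\boldsymbol\epsilon$ is uniform on a centred sphere, and $A(\mathbf z)=F(\|\mathbf z\|^2)\|\mathbf z\|^{-d-2}(z_1^2-z_2^2)$, with $F\ge0$ strictly convex and $F(0+)=0$;*

(b) *$\boldsymbol\epsilon$ is uniform on a centred ball, and $r^dA(r\boldsymbol\theta)$ is strictly increasing in $r>0$ for each unit vector with $|\theta_1|>|\theta_2|$;*

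(c) *$\boldsymbol\epsilon$ has a strictly convex generator $\phi$, and $A$ is nonnegative and not almost everywhere zero on $\{|z_1|>|z_2|\}$.*

**Proof.** In (a) and (b), let $R$ be the radius and put $q_0=\mu^2-R^2$.

(a) Write $q=\|\mathbf z\|^2$ and $H(\mathbf z)=q^{-d/2-1}(z_1^2-z_2^2)$. We claim that, for every affine function $\ell$,

$$
E\{\ell(q)H(\mathbf z)\}=\begin{cases}\ell(q_0)|\mu|^{-d},&q_0>0,\\0,&q_0<0.\end{cases} \tag{8}
$$

Away from the origin, $H$ is harmonic and $\nabla^2(qH)=-2dH$. The spherical mean of a function $K$ that is biharmonic on the ball equals $K+R^2\nabla^2K/(2d)$ at the centre. This gives the first case.

For the second, choose $G$ with $4G''(q)=\ell(q)q^{-d/2-1}$. Then $G(\|\mathbf z\|^2)$ is biharmonic away from the origin, and $(\partial_1^2-\partial_2^2)G(\|\mathbf z\|^2)=\ell(q)H(\mathbf z)$. On $\|\mathbf y\|<R$, the function $EG(\|\mathbf y+\boldsymbol\epsilon\|^2)$ is smooth, radial and biharmonic. It is therefore affine in $\|\mathbf y\|^2$, and $\partial_1^2-\partial_2^2$ annihilates it. This proves (8).

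If $q_0=0$ and $\ell(0)=0$, the expectation in (8) is also zero. This follows by continuity in $\mu$, since a singularity of order $\|\mathbf z\|^{2-d}$ is uniformly integrable on the spheres.

By symmetry in $z_2,\dots,z_d$, we may replace $z_1^2-z_2^2$ in these expectations by $(dz_1^2-q)/(d-1)$. On the sphere $z_1=(q+q_0)/(2\mu)$, so this is a positive multiple of

$$
Y(q)=d(q+q_0)^2-4\mu^2q .
$$

If $Y\ge0$ on $(0,\infty)$, the result is immediate. Otherwise $Y$ has distinct roots with product $q_0^2$, so that $0\le q_1\le|q_0|\le q_2$. Let $\ell$ interpolate $F$ at these roots. Strict convexity gives $(F-\ell)Y>0$ away from the roots, and hence $EA>E(\ell H)$.

The last expectation is nonnegative. If $q_0>0$, then $\ell(q_0)\ge F(q_0)\ge0$. If $q_0<0$, it vanishes by (8). If $q_0=0$, then $q_1=0$ and $\ell(0)=0$, so it vanishes again.

(b) The line $\{r\boldsymbol\theta:r\in\mathbb R\}$ meets the ball in $[r_-,r_+]$, where $r_\pm=a\pm\sqrt{a^2-q_0}$ and $a=\mu\theta_1$. Fix $\boldsymbol\theta$ with $|\theta_1|>|\theta_2|$, and put

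$$
K(r)=r^dA(r\boldsymbol\theta),\qquad W(a)=\int_{r_-}^{r_+}K(|r|)\,\frac{dr}{|r|},
$$

with $W(a)=0$ if $a^2\le q_0$. The function $W$ is even and continuous. For $a>0$ with $a^2>q_0$,

$$
W'(a)=\frac{K(r_+)+\operatorname{sign}(r_-)K(|r_-|)}{\sqrt{a^2-q_0}}>0,
$$

because $K$ increases strictly from zero and $|r_-|<r_+$.

Integrate in polar coordinates, pairing $\boldsymbol\theta$ with the direction obtained by interchanging its first two coordinates. The pair contributes $W(|\mu\theta_1|)-W(|\mu\theta_2|)\ge0$. The contribution is positive near $\boldsymbol\theta=\mathbf e_1$.

(c) Put $Q=\|\mathbf z\|^2+\mu^2$ and $\Phi(a)=\phi(Q+2\mu a)+\phi(Q-2\mu a)$. The two symmetries of $A$ give

$$
EA(\mathbf z)=\frac12\int_{|z_1|>|z_2|}A(\mathbf z)\{\Phi(z_1)-\Phi(z_2)\}\,d\mathbf z. \tag{9}
$$

Strict convexity makes $\Phi$ strictly increasing in $|a|$. ∎

**Proof of Theorem 3.2.** We first show that every unit vector $\mathbf a\perp\mathcal H$ is an eigenvector of $\mathbf V$.

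In case (a), $qu(q)=f(q)/q$ is positive and nondecreasing, so $x\mapsto\rho(e^x)$ is convex and strictly increasing. The inverses of two distinct matrices with equal determinants are joined by a path $\mathbf B^{\mathrm T}e^{h\boldsymbol\Lambda}\mathbf B$, with $\boldsymbol\Lambda\ne\mathbf 0$ diagonal and traceless. Along it, the logarithm of the quadratic form in $\mathbf z$ is almost surely strictly convex in $h$. The criterion is thus strictly convex, and its minimizer at fixed determinant is unique. This is the familiar geodesic convexity (see Dümbgen et al., 2015). Reflection in $\mathbf a^\perp$ preserves $P$, hence also $\mathbf V$, so $\mathbf a$ is an eigenvector.

In cases (b) and (c), write $\mathbf z=(\mathbf y,r)$ with $r=\mathbf a^{\mathrm T}\mathbf z$. Completing the square gives

$$
\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z=\mathbf y^{\mathrm T}\mathbf B\mathbf y+(r-\mathbf b^{\mathrm T}\mathbf y)^2/\sigma^2 .
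$$

Replacing $\mathbf b$ by $\mathbf 0$ preserves the determinant. Given $\mathbf y$, the variable $r$ is symmetric and unimodal, so this replacement makes the quadratic form stochastically smaller.

If $\mathbf b\ne\mathbf 0$, the criterion decreases strictly. In (b), $\rho$ is strictly increasing and the conditional laws of $|r-\mathbf b^{\mathrm T}\mathbf y|$ and $|r|$ differ. In (c), the generator is positive and strictly decreasing, so the distribution function of the quadratic form increases at every positive argument. Hence $\mathbf b=\mathbf 0$, and $\mathbf a$ is an eigenvector.

It follows that $\mathbf V$ acts on $\mathcal H^\perp$ as a scalar $\lambda_0$. Suppose that it has a unit eigenvector $\mathbf e\in\mathcal H$ with eigenvalue $\lambda\le\lambda_0$. Use eigencoordinates with $z_1=\mathbf e^{\mathrm T}\mathbf z$ and $z_2=\mathbf a^{\mathrm T}\mathbf z$, so that

$$
\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z=c+z_1^2/\lambda+z_2^2/\lambda_0,
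$$

where $c$ depends only on $z_3,\dots,z_d$.

Condition on these coordinates and on $\mathbf s$. Then $(z_1,z_2)$ is circularly symmetric about $(\mu,0)$, where $\mu=\mathbf e^{\mathrm T}\mathbf s$ is nonzero with positive probability. Its law is a mixture of uniform laws on circles in (a) and on discs in (b). It has a strictly convex generator in (c). When $\mu=0$, every alternating function has conditional mean zero.

Put $f_c(q)=q^2u(c+q)=f(c+q)q^2/(c+q)^2$. If $d=2$, then $f_c=f$. If $d\ge3$, then $c>0$ almost surely. In case (b), $f_c$ is therefore strictly increasing.

In case (a), $f_c$ is strictly convex. Indeed, $f>0$ is a positive mixture of the functions $(Q-x)_+$ with $x\ge0$, and for $c>0$ and $Q>\max(x,c)$,

$$
\frac{d^2}{dQ^2}\{(Q-x)(1-c/Q)^2\}=\frac{2c^2(Q-x)+4cx(Q-c)}{Q^4}>0 .
$$

The possible kink at $Q=x$ is convex.

To finish (a), replace $(\lambda,\lambda_0)$ by $(\bar\lambda e^h,\bar\lambda e^{-h})$, with $\bar\lambda=\sqrt{\lambda\lambda_0}$. The criterion is convex in $h$ and is minimized at some $h\le0$. Its derivative at zero is

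$$
-\bar\lambda^{-1}E\big[u\{c+(z_1^2+z_2^2)/\bar\lambda\}(z_1^2-z_2^2)\big].
$$

This is negative by Lemma A.2(a) in dimension two, a contradiction.

To finish (b) and (c), define

$$
A=\begin{cases}\rho(c+z_1^2/\lambda+z_2^2/\lambda_0)-\rho(c+z_1^2/\lambda_0+z_2^2/\lambda),&\lambda<\lambda_0,\\[2pt] u\{c+(z_1^2+z_2^2)/\lambda\}(z_1^2-z_2^2),&\lambda=\lambda_0.\end{cases}
$$

Optimality in the first case, and (3) in the second, give $EA\le0$. The function $A$ is alternating, and it is nonnegative where $|z_1|>|z_2|$. On a ray in that region, $r^2A(r\boldsymbol\theta)$ is either $\int_{x_1}^{x_2}x^{-2}f_c(xr^2)\,dx$ with $0<x_1<x_2$, or a positive multiple of $f_c(r^2/\lambda)$.

Lemma A.2(b) thus gives $EA>0$ in case (b). In case (c), the density is positive and $u\not\equiv0$, so $A$ is nonzero with positive probability given $\mathbf s$. Lemma A.2(c) gives $EA>0$ again. Both are contradictions.

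For the MCD, note that the competing matrices in (c) do not depend on $\rho$ and strictly improve every loss. They therefore raise the distribution function of the distances, strictly on a dense set, and so lower the trimmed mean. The case $\lambda=\lambda_0$ uses only (3). ∎

**Proof of Theorem 3.3.** Let $\mathbf d_i^\circ$ be $\mathbf d_i$ with the increment of $g$ removed, and let $\bar P_n$ be the average law of the $\mathbf d_i^\circ$. Let $P$ be the law of the difference of two copies of $(y,\mathbf v^{\mathrm T})^{\mathrm T}$ that are conditionally independent given $t$.

Convolution and mixing preserve spherical symmetry and spherical unimodality. Hence these laws have the form (2), with errors in the class specified by **H2**. By **H3**, the signal under $P$ is not concentrated on a proper subspace of $\mathcal H$.

The joint law of signal and error under $\bar P_n$ converges weakly to that under $P$. To see this, represent $t$ as the quantile transform of a uniform variable $U$, whose order also breaks the ties. Let $\chi(U)$ be the conditional characteristic function of $(\mathbf x,\boldsymbol\epsilon)$ at a fixed argument. We need

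$$
E\,\frac1{n-1}\sum_{i<n}\chi(U_{(i+1)})\overline{\chi(U_{(i)})}\to E|\chi(U)|^2 .
$$

This is clear for continuous $\chi$. It follows in general by $L^1$ approximation with functions bounded by one, since each observation enters at most two terms.

For $j=0$, the portmanteau theorem and compactness of the unit sphere show that $\kappa_C$ under $\bar P_n$ is eventually bounded away from zero for some $C$. For $j=1$ the same holds after enlarging $C$, because $R\ge\|\boldsymbol\epsilon\|$ and $\Pr(\|\boldsymbol\epsilon\|<C,\ R\ge C')\le(C/C')^d$.

Replacing one observation removes at most three differences and creates at most three. By the Efron–Stein inequality, the average of a bounded function of the $\mathbf d_i^\circ$ has variance $O(1/n)$. Together with **H4**, this shows that the empirical law of the $\mathbf d_i$ tends weakly to $P$ in probability. Contamination moves it by $O(\eta)$ in total variation.

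Lemma A.1 and Theorem 3.1 therefore provide $\eta_0>0$ and a set $\mathcal V=\{c\mathbf I\preceq\mathbf V\preceq C\mathbf I\}$ with the following property. With probability tending to one, for every contamination with $\eta\le\eta_0$, every $\widehat{\mathbf V}$ lies in $\mathcal V$ and has $\lambda_{d-1}-\lambda_d\ge c$.

Let $\widehat L$ be the criterion $L$ at the contaminated empirical law. Near $\mathcal V$, each $\mathbf V$-derivative of $(1+\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)^{-\gamma}$ is bounded and Lipschitz in $\mathbf z$, uniformly in $\mathbf V$. Apply the variance bound to finitely many derivatives, integrate over $\mathbf V$, and use the Sobolev inequality. With **H4**, this gives

$$
\sup_{\mathcal V}\|\nabla(\widehat L-L_{\bar P_n})\|\le O_P(n^{-1/2})+C\eta, \tag{10}
$$

where the first term depends only on the uncontaminated sample.

Let $\mathbf a$ be the unit normal to $\mathcal H$, and let $\delta$ be the sine of its angle with the last eigenvector of $\widehat{\mathbf V}$. Taking traces gives $\Delta(\widehat{\mathbf V})=\mathbf a^{\mathrm T}\widehat{\mathbf V}\mathbf a-\lambda_d$, so

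$$
c\delta^2\le\Delta(\widehat{\mathbf V})\le C\delta^2 .
$$

Relative to $\mathcal H\oplus\mathcal H^\perp$, the diagonal blocks of $\widehat{\mathbf V}^*-\widehat{\mathbf V}$ have norm at most $\Delta(\widehat{\mathbf V})$. The off-diagonal block has norm at most $\|(\widehat{\mathbf V}-\lambda_d\mathbf I)\mathbf a\|\le C\delta$.

Since $\widehat L(\widehat{\mathbf V}^*)\le\widehat L(\widehat{\mathbf V})$, Lemma 3.2 and (10) yield

$$
c\delta^2\le L_{\bar P_n}(\widehat{\mathbf V}^*)-L_{\bar P_n}(\widehat{\mathbf V})\le C\delta\{O_P(n^{-1/2})+\eta\}.
$$

The slope is a Lipschitz function of the normal near $\mathbf a$. Decreasing $\eta_0$ if necessary completes the proof. ∎

**Proof of Corollary 3.1.** For bounded responses and any design law, window averages with $h_n\to0$ and $nh_n\to\infty$ converge in probability to the regression function at almost every design point (Devroye, 1981). Apply this to $\arctan(y-\boldsymbol\beta^{\mathrm T}\mathbf v-c)$ and $\min(\pi,\delta\|\mathbf v\|)$, for all rational $c$ and rational $\delta>0$.

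When $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\delta$, the second average bounds the effect of substituting $\widehat{\boldsymbol\beta}$ in the first. Its limit vanishes as $\delta\downarrow0$. The limit of the first has the sign of $g(\tau)-c$, because $e-\boldsymbol\beta^{\mathrm T}\mathbf e_x$ is symmetric given $t$. Monotonicity in $c$ gives the result. ∎

**Proof of Lemma 4.1.** Rescale so that $\sigma=1$. Write $\mathbf V=\tau e^{\mathbf S}$ with $\operatorname{tr}\mathbf S=0$, and let $[\cdot]^\circ$ denote the traceless part. With $\mathbf y=\mathbf V^{-1/2}\mathbf z$, equation (3) becomes $[Eu(\|\mathbf y\|^2)\mathbf y\mathbf y^{\mathrm T}]^\circ=\mathbf 0$. Under $\nu$, the left side is

$$
\Big[\tau^{d/2}\int u(\|\mathbf y\|^2)\mathbf y\mathbf y^{\mathrm T}\phi(\tau\mathbf y^{\mathrm T}e^{\mathbf S}\mathbf y)\,d\mathbf y\Big]^\circ .
$$

This is $C^1$ in $(\tau,\mathbf S)$ and vanishes at $\mathbf S=\mathbf 0$. Near $(1,\mathbf 0)$ it equals $-c_0\mathbf S+o(\|\mathbf S\|)$, where

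$$
c_0=-\frac{2}{d(d+2)}\int u(\|\mathbf y\|^2)\|\mathbf y\|^4\phi'(\|\mathbf y\|^2)\,d\mathbf y>0 .
$$

Bounded convergence for the $P'$ term gives $\mathbf S=\eta c_0^{-1}[E_{P'}u(\|\mathbf z\|^2)\mathbf z\mathbf z^{\mathrm T}]^\circ+o(\eta)$. This is (5).

For the reweighting, $E_\nu\{I_{[0,c]}(\mathbf z^{\mathrm T}\mathbf V^{-1}\mathbf z)\mathbf z\mathbf z^{\mathrm T}\}$ is likewise $C^1$, and it is a positive multiple of $\mathbf I$ at $\mathbf S=\mathbf 0$. Its derivative in the direction $\mathbf S$ is a nonnegative multiple of the integral of $(\mathbf z^{\mathrm T}\mathbf S\mathbf z)\mathbf z\mathbf z^{\mathrm T}$ over the boundary sphere, and hence of $\mathbf S$. Substituting the expansion of $\mathbf S$ and adding the $P'$ term proves the claim. ∎

**Proof of Theorem 4.1.** For a spherical error and a fixed signal of norm $\mu>0$, rotational symmetry gives

$$
E\{w(\|\mathbf z\|^2)\mathbf z\mathbf z^{\mathrm T}\}=J_0\mathbf I+J\,\mathbf s\mathbf s^{\mathrm T}/\mu^2, \tag{11}
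$$

where $J_0$ is a scalar and

$$
J=E\big[w(\|\mu\mathbf e_1+\boldsymbol\epsilon\|^2)\{(\mu+\epsilon_1)^2-\epsilon_2^2\}\big].
$$

Let $P'$ have signal uniform on $\pm\mu\mathbf e_1,\dots,\pm\mu\mathbf e_k$, for an orthonormal basis of $\mathcal H$. The expectation in (5) is then $J_0\mathbf I$ plus $J/k$ times the projection on $\mathcal H$. If $J<0$, the matrix $\mathbf V(P_\eta)$ does not separate $\mathcal H$ for small $\eta$.

(a) Take the error under $P'$ to be uniform on a sphere or on a ball of radius $R$. Then $P_\eta$ lies in $\mathcal M_0$ or $\mathcal M_1$, respectively. Fisher-consistency thus implies $J\ge0$ for all $\mu$ and $R$.

These inequalities are preserved by the dilations $w(q)\mapsto w(\lambda q)$ and by positive mixtures. By multiplicative mollification, it suffices to treat $w$ smooth on $(0,\infty)$. For the sphere,

$$
E\epsilon_1^2=\frac{R^2}{d},\qquad E\epsilon_1^2(\epsilon_1^2-\epsilon_2^2)=\frac{2R^4}{d(d+2)}.
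$$

With $q=R^2$, Taylor's formula gives

$$
\lim_{\mu\to0}\frac J{\mu^2}=w(q)+\frac{4q}{d}w'(q)+\frac{4q^2}{d(d+2)}w''(q)=\frac{4F''(q)}{d(d+2)R^{d-2}} .
$$

Hence $F''\ge0$.

For the ball, changing $w$ on $(0,R^2/4)$ does not change $J$ when $\mu<R/2$. We may therefore assume that $w$ vanishes near zero. Averaging the last display over the radius gives the limit $2F'(R^2)/\{(d+2)R^d\}$. Hence $F'\ge0$.

(b) The functional is linear in $P$, which gives (5). Condition on $(\mathbf s,R)$. Lemma A.2(a) or (b) gives $J>0$ in (11) whenever $\mathbf s\ne\mathbf 0$. The functional is thus a multiple of $\mathbf I$ plus a positive semidefinite matrix with range $\mathcal H$.

(c) Take the error under $P'$ to have law $\nu$. Signal and error are then independent under $P_\eta$. In (9), all arguments of $\phi$ that occur on the support of $w$ lie in $[(\mu-r)^2,(\mu+r)^2]$. Strict concavity gives $J<0$. ∎

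**Proof of Corollary 4.1.** The positive assertions follow from Theorems 3.1 and 3.2.

For the negative ones, let the generator of $\nu$ be strictly decreasing on its support. A centred ball has at least the mass of any other ellipsoid of equal volume, and strictly more when the ball is small. The $S$-functionals and the MCD are therefore unique and spherical at $\nu$, and they are continuous there by Lemma A.1. Huber's functional is unique and weakly continuous at the normal law (Dümbgen et al., 2015). Thus Lemma 4.1 applies in all cases.

For (a)–(c), take $\nu$ normal. For $\rho_\gamma$, we have $F(0+)=0$ and $F(q)\sim cq^{d/2-\gamma}$ at infinity. Convexity requires $\gamma\le d/2-1$, and monotonicity requires $\gamma\le d/2$. This proves (a).

If $d=2$, convexity of $F$ forces $u(q)\ge c/q$ for large $q$. This is impossible for a bounded loss, which proves (b).

For Huber's functional, $F(q)\propto q^{d/2}\min(q,c)$ has a concave kink. This proves (c).

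For (d), let $\nu_1$ have generator proportional to $(1-q^2)_+$, and let $\nu_M$ be its dilation by $M$. Take $\nu=(1-\eta_1)\nu_1+\eta_1\nu_M$, with fixed $0<\eta_1<\min(b,1-b)$. By Lemma A.1(a), the scale $\sigma$ stays bounded as $M\to\infty$.

The biweight and MCD weights have compact support. By Lemma 4.1, each of the four influence weights is therefore nonnegative, nonzero, and supported in $[0,r^2]$, with $r$ independent of $M$. Take $\mu=r+2$ and $M>\mu+r$. The generator of $\nu$ is strictly concave on $[4,(\mu+r)^2]$, and Theorem 4.1(c) applies. ∎
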